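# A SHORT PROOF OF STEWART'S THEOREM ON KRYLOV DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov–Schur algorithm rests on a theorem of Stewart: every Krylov decomposition is equivalent to an Arnoldi decomposition, which is essentially unique when its subdiagonal elements, the residual coefficient included, are nonzero. The standard proof obtains existence from a four-stage matrix reduction and uniqueness from the implicit Q theorem. In this note both are obtained from a single dimension count. We also give a short proof that, for an unreduced decomposition expanded without breakdown in exact arithmetic, Krylov–Schur restarting is equivalent to implicit restarting with the discarded Ritz values as shifts. These values need not be distinct from the retained ones.

**Key words.** Krylov decomposition, Arnoldi decomposition, implicit Q theorem, Krylov–Schur algorithm, restarting

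**AMS subject classifications.** 15A18, 65F15

## 1. Introduction and background

The subject of this note is the theorem that Stewart [12, Theorem 2.2] singles out as the heart of his work on the Krylov–Schur algorithm. We first recall where it comes from and fix some terminology.

Let $A$ be a complex matrix of order $n$. An *Arnoldi decomposition* [1] of order $k$ is a relation

$$AV = VH + \beta v_{k+1}\mathbf e_k^{\mathrm T}, \tag{1.1}$$

in which $V=(v_1\ \cdots\ v_k)$, the vectors $v_1,\dots,v_{k+1}$ are orthonormal, and $H$ is upper Hessenberg. We put $h_{k+1,k}=\beta$ and call the decomposition *unreduced* if $h_{j+1,j}\ne0$ for $j=1,\dots,k$.

Sorensen's implicit restarting [10] shortens such a decomposition by means of QR steps, which respect the Hessenberg form. Stewart saw that restarting and deflation become easier if that form is given up. His theorem says that nothing is lost in doing so, since the more general relation can always be converted back to (1.1).

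His proof orthonormalizes the first $k$ vectors, adjusts the last one, transforms the residual coefficients to a multiple of $\mathbf e_k$, and then performs a rowwise Householder reduction. For uniqueness it appeals to the implicit Q theorem [7, Theorem 7.4.2]. This is the simplest proof we know of in the literature, and de Damas and Grigori [4, Theorem 2.2] follow the same stages in their recent randomized version. Berljafa and Güttel [3] develop a corresponding theory, with its own implicit Q theorem, for rational Krylov decompositions.

Our proof works with subspaces, passing repeatedly from a space $\mathcal V$ to $\{x\in\mathcal V:Ax\in\mathcal V\}$. This operation is not new. Gohberg, Kaashoek, and van Schagen [6] use it to classify linear maps defined on a subspace; see also Arora and Ram [2, section 2]. None of their results will be needed. Our point is that the operation, supplemented by an arbitrary choice whenever it stalls, proves both halves of Stewart's theorem at once.

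Section 2 contains the proof. In section 3 we treat the companion theorem on restarting [12, Theorem 3.1], and in section 4 we compare the arguments with the original ones. Throughout, arithmetic is exact, $\mathcal R(X)$ is the column space of $X$, $\mathbf e_j$ is the $j$th coordinate vector, and $\mathcal K_j(z)=\operatorname{span}\{z,Az,\dots,A^{j-1}z\}$.

## 2. Krylov decompositions

The following notions are Stewart's.

**Definition 2.1.** *A* Krylov decomposition *of order $k$ is an equation*

$$AU=UB+ub^{\mathrm H} \tag{2.1}$$

*whose* basis *$(U\ u)$ consists of $k+1$ independent columns. A* similarity *replaces $U$ by $UW$, with $W$ nonsingular. A* translation *replaces $u$ by $Ug+\gamma u$, with $\gamma\neq0$. Decompositions connected by a sequence of these operations are* equivalent.

Since the basis determines $B$ and $b$, there is no need to track them. What matters is the *pair* of spaces $\mathcal R(U)\subset\mathcal R(U\ u)$, the first of which is mapped by $A$ into the second.

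In fact, *two decompositions are equivalent if and only if they have the same pair.* Both operations plainly preserve the pair. Conversely, if $(V\ v)$ has the same pair as $(U\ u)$, then $v=Ug+\gamma u$ with $\gamma\ne0$ and $V=UW$ with $W$ nonsingular, which is a translation followed by a similarity. (In matrix form this observation is due to a referee of [12]; see footnote 2 there.)

**Theorem 2.2** (Stewart). *Every Krylov decomposition is equivalent to an Arnoldi decomposition. If the latter is unreduced, it is essentially unique: the basis vectors of any other equivalent Arnoldi decomposition differ from its own only by factors of modulus one.*

*Proof.* Orthonormal vectors $v_1,\dots,v_{k+1}$, taken up to factors of modulus one, correspond one-to-one to chains

$$\{0\}=\mathcal V_0\subset\mathcal V_1\subset\dots\subset\mathcal V_{k+1},\qquad \dim\mathcal V_j=j,$$

through $\mathcal V_j=\operatorname{span}\{v_1,\dots,v_j\}$. The Hessenberg relation (1.1) says precisely that

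$$A\mathcal V_j\subseteq\mathcal V_{j+1}\qquad(j\le k). \tag{2.2}$$

Equivalence to (2.1) prescribes $\mathcal V_k=\mathcal R(U)$ and $\mathcal V_{k+1}=\mathcal R(U\ u)$, which satisfy (2.2). So we have only to continue the chain downward.

Suppose $\mathcal V_j\subset\mathcal V_{j+1}$ satisfy (2.2), where $j\geq1$. The admissible choices of $\mathcal V_{j-1}$ are the $(j-1)$-dimensional subspaces of

$$\mathcal N_j=\{x\in\mathcal V_j: Ax\in\mathcal V_j\}=\{x\in\mathcal V_j: v_{j+1}^{\mathrm H}Ax=0\}. \tag{2.3}$$

This space is cut out of $\mathcal V_j$ by one linear equation. Hence $\dim\mathcal N_j\ge j-1$, and a choice always exists.

If the resulting decomposition is unreduced, then $v_{j+1}^{\mathrm H}Av_j=h_{j+1,j}\neq0$, so that $\dim\mathcal N_j=j-1$. Thus for $j=k,\dots,1$ in turn, $\mathcal V_{j-1}=\mathcal N_j$ was the only choice. ∎

The proof also shows exactly when uniqueness fails. If $h_{j+1,j}=0$, then $\mathcal N_j=\mathcal V_j$, and any hyperplane of $\mathcal V_j$ can be chosen and continued to a full chain. There is more than one such hyperplane unless $j=1$. Therefore an Arnoldi decomposition is essentially unique in its equivalence class if and only if $h_{j+1,j}\ne0$ for $2\le j\le k$.

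In particular, $\beta$ must be counted among the subdiagonal elements, both here and in reading [12, Theorem 2.2]. For example, if $A$ interchanges $\mathbf e_1$ and $\mathbf e_2$, the bases $(\mathbf e_1\ \mathbf e_2\ \mathbf e_3)$ and $(\mathbf e_2\ \mathbf e_1\ \mathbf e_3)$ give equivalent Arnoldi decompositions, each with $h_{21}=1$ and $\beta=0$.

## 3. The Krylov–Schur cycle

Pairs also simplify the comparison of the two restarting methods. A cycle of either method expands a decomposition with an orthonormal basis from order $k\ge1$ to order $m=k+d$ and then contracts it to order $k$. Implicit restarting begins with an Arnoldi decomposition. Stewart's method begins with a *Krylov–Schur decomposition*, one whose basis is orthonormal and whose matrix $B$ is upper triangular.

An expansion step multiplies the last basis vector by $A$, orthogonalizes the product against the basis, and appends the normalized result. The step is defined provided the vector to be normalized is nonzero, that is, provided there is no *breakdown*. It replaces the pair $(\mathcal U,\mathcal V)$ by $(\mathcal V,\mathcal V+A\mathcal V)$. Hence equivalent decompositions remain equivalent. Moreover, an unreduced Arnoldi decomposition remains one.

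Write the expanded Arnoldi decomposition as $AU=UH+\beta u\mathbf e_m^{\mathrm T}$, with first vector $u_1$. The eigenvalues of $H=U^{\mathrm H}AU$ are the *Ritz values*. They depend only on $\mathcal R(U)$. Let $\mu_1,\dots,\mu_d$ be those to be discarded, counted with multiplicity, and set

$$p(t)=(t-\mu_1)\cdots(t-\mu_d).$$

The Krylov–Schur contraction uses a unitary similarity to bring its expanded decomposition to the form

$$AV=VS+vb^{\mathrm H},\qquad V=(V_1\ V_2),\qquad S=\begin{pmatrix}S_{11}&S_{12}\\0&S_{22}\end{pmatrix}, \tag{3.1}$$

where $S_{22}$ has characteristic polynomial $p$. It keeps the first $k$ columns of this equation, a decomposition with basis $(V_1\ v)$.

Implicit restarting performs $d$ shifted QR steps $H_i=Q_i^{\mathrm H}H_{i-1}Q_i$, starting from $H_0=H$. By construction $Q_i$ is unitary, $Q_i$ and $H_i$ are upper Hessenberg, and $(H_{i-1}-\mu_iI)\mathbf e_1$ is a multiple of $Q_i\mathbf e_1$. The product $Q=Q_1\cdots Q_d$ vanishes below its $d$th subdiagonal, so the first $k-1$ components of $\mathbf e_m^{\mathrm T}Q$ are zero. Consequently, the first $k$ columns of

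$$A(UQ)=(UQ)H_d+\beta u\mathbf e_m^{\mathrm T}Q$$

form an Arnoldi decomposition with first vector $UQ\mathbf e_1$, and this is the one that is kept. Since

$$(H-\mu_iI)Q_1\cdots Q_{i-1}=Q_1\cdots Q_{i-1}(H_{i-1}-\mu_iI),$$

induction on $i$ gives Sorensen's observation [10] that

$$p(H)\mathbf e_1\ \text{ is a multiple of }\ Q\mathbf e_1. \tag{3.2}$$

We will compare the methods by computing the pair each one produces. The description of the retained space as a Krylov subspace has a long history; see Morgan [8], Stathopoulos, Saad, and Wu [11], and Eiermann, Ernst, and Güttel [5]. The identity (3.3) below is also standard [9].

**Theorem 3.1.** *Let an unreduced Arnoldi decomposition and an equivalent Krylov–Schur decomposition of order $k$ be expanded to order $m$ without breakdown. Contract the first by implicit restarting with the Ritz values $\mu_1,\dots,\mu_d$ as shifts, and the second by discarding the same Ritz values. Then both results have the pair*

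$$\mathcal K_k(z)\subset\mathcal K_{k+1}(z),\qquad z=p(A)u_1,$$

*and hence they are equivalent.*

*Proof.* Because the expanded Arnoldi decomposition is unreduced, the vectors $u_1,Au_1,\dots,A^mu_1$ are independent, and the first $m$ of them span $\mathcal R(U)=\mathcal R(V)$. As $p$ has degree $m-k$, the vectors $z,Az,\dots,A^kz$ are independent too. It is therefore enough to show that the smaller space of each final pair contains $z,\dots,A^{k-1}z$. The larger space then contains $A^kz$ as well, and the dimensions agree.

Let $P$ be the orthogonal projector onto $\mathcal R(U)$. Then $A^iu_1=(PAP)^iu_1$ for $i<m$, and $PAP=UHU^{\mathrm H}=VSV^{\mathrm H}$. Thus for every polynomial $f$ of degree less than $m$,

$$f(A)u_1=Uf(H)\mathbf e_1=Vf(S)V^{\mathrm H}u_1. \tag{3.3}$$

For implicit restarting, take $f=p$. By (3.2), $z$ is a multiple of the first new Arnoldi vector. By (2.2), $z,\dots,A^{k-1}z$ lie in the span of the first $k$.

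For the Krylov–Schur method, take $f(t)=t^ip(t)$ with $i<k$. The Cayley–Hamilton theorem gives $f(S_{22})=0$. So the last $d$ rows of $f(S)$ vanish, and $A^iz\in\mathcal R(V_1)$. ∎

Stewart's version assumes in addition that no discarded Ritz value equals a retained one. That hypothesis is useful only for reduced decompositions, where it has the following effect. It makes $p(S_{11})$ nonsingular, so that $\mathcal R(V_1)$ is the range of $Vp(S)V^{\mathrm H}$, a matrix that for given $p$ depends only on $\mathcal R(V)$. The pair also determines $v$ up to a scalar. Hence under this hypothesis any two equivalent orthonormal decompositions of the form (3.1) with the same $p$ have equivalent truncations, whether or not they come from an unreduced decomposition.

## 4. Assessment

The original proof of Theorem 2.2 is brief on the page because it draws on two pieces of machinery. Existence uses the Householder reduction to Hessenberg form, run from the last row upward, with a check that it does not undo the preceding stage. Uniqueness uses the implicit Q theorem, which requires an induction of its own. In section 2 both are replaced by the fact that one homogeneous linear equation lowers a dimension by at most one, and by exactly one if it is nontrivial. No coefficient matrix is transformed, existence needs no separate treatment of the reduced case, and the exact condition for uniqueness comes out of the same step.

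The original proof of Theorem 3.1 takes as known that exact shifts move the unwanted Ritz values into a decoupled trailing block. It then matches invariant subspaces of the two projected matrices, which is where distinctness enters. The proof in section 3 needs neither step, and it identifies the common result explicitly.

These are economies of argument only. A Householder step in Stewart's reduction computes a hyperplane contained in (2.3), and that reduction remains the natural way to obtain the Arnoldi decomposition in floating-point arithmetic.

## 5. Concluding remarks

One may ask whether the larger space of a pair determines the smaller. If $\mathcal V_{k+1}$ is not invariant under $A$, it does: the set $\{x\in\mathcal V_{k+1}:Ax\in\mathcal V_{k+1}\}$ is then a proper subspace of $\mathcal V_{k+1}$ containing $\mathcal V_k$, and so equals $\mathcal V_k$. If $\mathcal V_{k+1}$ is invariant, any of its hyperplanes can serve as $\mathcal V_k$. Thus the remark in [12, section 1] that an unreduced Arnoldi decomposition is determined by its space alone requires that the space not be invariant. Theorem 2.2 is unaffected, since equivalence fixes both spaces.

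Finally, the chain (2.2) does not involve the inner product, which serves only to select a basis from it. The proof of Theorem 2.2 therefore applies equally to real decompositions of real matrices and to any inner product on $\mathcal R(U\ u)$. In particular, it covers the sketched inner product $(\Omega x)^{\mathrm H}(\Omega y)$ of [4] whenever $\Omega$ is one-to-one on that space.

## References

[1] W. E. Arnoldi, *The principle of minimized iterations in the solution of the matrix eigenvalue problem*, Quart. Appl. Math., 9 (1951), pp. 17–29.

[2] A. Arora and S. Ram, *Enumerating partial linear transformations in a similarity class*, arXiv:2005.06222, 2020.

[3] M. Berljafa and S. Güttel, *Generalized rational Krylov decompositions with an application to rational approximation*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 894–916.

[4] J.-G. de Damas and L. Grigori, *Randomized Krylov–Schur eigensolver with deflation*, arXiv:2508.05400, 2025.

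[5] M. Eiermann, O. G. Ernst, and S. Güttel, *Deflated restarting for matrix functions*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 621–641.

[6] I. Gohberg, M. A. Kaashoek, and F. van Schagen, *Partially Specified Matrices and Operators: Classification, Completion, Applications*, Birkhäuser, Basel, 1995.

[7] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 2nd ed., Johns Hopkins University Press, Baltimore, MD, 1989.

[8] R. B. Morgan, *On restarting the Arnoldi method for large nonsymmetric eigenvalue problems*, Math. Comp., 65 (1996), pp. 1213–1230.

[9] Y. Saad, *Analysis of some Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal., 29 (1992), pp. 209–228.

[10] D. C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.

[11] A. Stathopoulos, Y. Saad, and K. Wu, *Dynamic thick restarting of the Davidson, and the implicitly restarted Arnoldi methods*, SIAM J. Sci. Comput., 19 (1998), pp. 227–245.

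[12] G. W. Stewart, *A Krylov–Schur algorithm for large eigenproblems*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 601–614.
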